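# Consistency of the generalized Pareto likelihood characterizes every domain of attraction with index γ > −1 except the Gumbel domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized Pareto likelihood of the $k$ largest observations in an i.i.d. sample from an arbitrary distribution $F$. Let $\gamma>-1$, $\gamma\ne0$. Suppose the likelihood equations have a root whose shape tends to $\gamma$ in probability along one intermediate sequence with $k_{n+1}/k_n\to1$. We show that $F$ then lies in the domain of attraction with index $\gamma$. This extends Mason's converse for the Hill estimator to the likelihood method and to short tails. For $\gamma=0$ the conclusion fails, even under strong consistency uniformly in $k$. For $\gamma\neq0$ we also prove a finite sample version, valid for every data set: a nearly constant shape estimate forces a nearly exact fit. A matching uniform in bandwidth bound shows that, for $\gamma>-1/2$, $\gamma\ne0$, a second order bound on $F$ is necessary and sufficient for polynomially small bias. For the tail index estimator with a continuous, non–negative, compactly supported kernel, the converse holds exactly when a Mellin transform of the kernel has no real zero.

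**Keywords.** Extreme values, domain of attraction, maximum likelihood, Hill estimator, kernel estimators, Tauberian theorems, uniform in bandwidth.

## 1 Introduction and statement of the main results

Let $Y_i$, $i\ge1$, be i.i.d. real random variables with distribution function $F$, and put $Q(u):=F^{-1}(1-u)$. Write $\Lambda_g(t):=(e^{gt}-1)/g$, with $\Lambda_0(t):=t$. Then $F$ lies in the domain of attraction with extreme value index $\gamma$ if and only if, for some positive function $\varsigma$,

$$(\mathrm F.\gamma)\qquad \lim_{h\downarrow0}\frac{Q(hu)-Q(h)}{\varsigma(h)}=\Lambda_\gamma(\log 1/u),\quad 0<u\le1 .$$

See de Haan and Ferreira (2006). Let $x_1\ge\dots\ge x_n$ be the ordered sample. The standard estimator of $\gamma$ is based on the generalized Pareto log–likelihood

$$\ell_k(g,\sigma):=-\sum_{i=1}^k\Big\{\log\sigma+\Big(1+\frac1g\Big)\log V_i\Big\},\qquad V_i:=1+g\,\frac{x_i-x_{k+1}}{\sigma}.\tag{1}$$

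It is defined for $g>-1$, $\sigma>0$ and $V_1>0$, and by continuity at $g=0$. The fraction $k/n$ acts as a bandwidth. We call a critical point $(g,\sigma)$ of $\ell_k$ a *root at level $k$*, with *shape* $g$. For $g\ne0$ the likelihood equations are

$$\frac1k\sum_{i=1}^k\log V_i=g,\qquad \frac1k\sum_{i=1}^k\frac1{V_i}=\frac1{1+g}.\tag{2}$$

As usual for this likelihood, consistency means the existence of consistent roots. We therefore set

$$\Delta_{n,k}(\gamma):=\inf\{|g-\gamma|:(g,\sigma)\text{ is a root at level }k\},\qquad\inf\emptyset:=\infty .$$

A converse stated in terms of $\Delta_{n,k}$ applies to every rule for choosing among the roots.

The estimator was studied by Smith (1987) and Drees et al. (2004), and Zhou (2009) obtained consistent roots under (F.$\gamma$) for $\gamma>-1$. In practice the implication is used in the other direction. One plots the shape estimate against $k$, and takes a flat stretch as evidence that the model holds; see Davison and Smith (1990) and Coles (2001).

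For the estimator of Hill (1975) this reasoning is justified by Mason (1982), who showed that its consistency is equivalent to regular variation of the tail. One bandwidth sequence suffices; see de Haan and Ferreira (2006, Section 3.2). Segers (2002) proved Tauberian theorems for its bias. Domains of attraction can also be characterized through moments of the excesses, as in Balkema and de Haan (1974). These results concern explicit integrals of the tail. In (2) the scale is fitted anew at each level and the equations are nonlinear, and we know of no earlier converse. Dony (n.d.) and Dony and Mason (2010) proved that regular variation makes kernel versions of the Hill estimator consistent uniformly in bandwidth. We ask what such consistency says about $F$.

We consider integer sequences satisfying

(H.i) $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$,

(H.ii) $a_n\le b_n$, $a_n/L_n\to\infty$ and $b_n/n\to0$, where $L_n:=\log\log n$.

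**Theorem 1.** *Let $F$ be any distribution function, and let $\gamma>-1$, $\gamma\ne0$. The following are equivalent.*

(a) *$F$ satisfies (F.$\gamma$).*

(b) *$\Delta_{n,k_n}(\gamma)\to0$ in probability for some sequence satisfying (H.i).*

(c) *$\max_{a_n\le k\le b_n}\Delta_{n,k}(\gamma)\to0$ a.s. for all sequences satisfying (H.ii).*

For $\gamma=0$, (a) still implies (c), by Theorem 4 below. The converse fails.

**Theorem 2.** (i) *Let $Q(u)=\int_0^{\log1/u}\mu(s)\,ds$, where $\mu:[0,\infty)\to(0,\infty)$ is non–increasing and $\inf_s\mu(2s)/\mu(s)>0$. Then (c) holds with $\gamma=0$, and the consistent roots can be taken to be local maxima. Moreover, all shapes of roots that lie in a given compact subset of $(-1,\infty)$ tend to $0$ a.s., uniformly in $a_n\le k\le b_n$. If $\mu=1$ on $[0,4)$ and $\mu=2^{-l}$ on $[4^l,4^{l+1})$, $l\ge1$, then $F$ belongs to no domain of attraction.*

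(ii) *An arbitrary $F$ satisfies (F.0) if and only if, for some sequence satisfying (H.i), there are with probability tending to one roots $(g_j,\sigma_j)$ at the levels $k_n/5\le j\le k_n$ such that $\max_j\{|g_j|+|\sigma_j/\sigma_{k_n}-1|\}\to0$ in probability.*

In the example, the bulk of the excesses calls for a negative shape at certain thresholds. But the fitted endpoint has to exceed the sample maximum, and this holds the estimate near zero. Part (ii) says that the scale estimate detects the defect.

Away from zero, the shape estimate alone controls the fit. The next statement is deterministic, so it needs neither independence nor a common distribution.

**Theorem 3.** *Let $I\subset(-1,\infty)\setminus\{0\}$ be compact and let $M\ge2$. There are $\epsilon_0,C>0$, depending only on $I$ and $M$, with the following property. Let $x_1\ge\dots\ge x_{k+1}$ be real numbers, $\gamma\in I$ and $1/k\le\epsilon\le\epsilon_0$. Suppose that at each level $k/(3M)\le j\le k$ there is a root $(g_j,\sigma_j)$ with $|g_j-\gamma|\le\epsilon$. Then*

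$$\Big|\frac{x_{j+1}-x_{k+1}}{\sigma_k}-\Lambda_\gamma\Big(\log\frac kj\Big)\Big|+\Big|\frac{\sigma_j}{\sigma_k}-\Big(\frac kj\Big)^\gamma\Big|\le C\epsilon,\qquad \frac kM\le j\le k .$$

To describe rates, we measure the distance from the model by

$$\omega_0(h):=\inf_{\sigma>0}\ \sup_{1/4\le u\le1}\Big|\frac{Q(hu)-Q(h)}\sigma-\Lambda_\gamma(\log1/u)\Big|,\qquad\omega(h):=\sup_{h'\le h}\omega_0(h').$$

Condition (F.$\gamma$) is equivalent to $\omega(0+)=0$, by monotonicity of $Q$ and Lemma 2 below. Put $\alpha:=1/2$ if $\gamma>-1/2$. Otherwise fix any $\alpha\in(0,1+\gamma)$; in this case we do not claim that the exponent is optimal.

**Theorem 4.** *Let $\gamma>-1$. There are $\delta_0,c,C>0$, depending only on $\gamma$ and $\alpha$, such that the following holds for every $F$.*

(i) *Almost surely, for all large $n$ and all $k\le n/4$ with*

$$\delta:=\Big(\frac{\log\log n}k\Big)^{\alpha}+\omega\Big(\frac{2k}n\Big)\le\delta_0,$$

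*the likelihood $\ell_k$ has a local maximum whose shape is within $C\delta$ of $\gamma$.*

(ii) *If $\gamma\ne0$, then for each $0<h\le1/8$,*

$$\liminf_{n\to\infty}\ \max_{nh/16\le k\le2nh}\Delta_{n,k}(\gamma)\ge c\,\omega_0(h),\quad a.s.$$

In particular, let $\gamma>-1/2$, $\gamma\ne0$ and $\beta>0$. Then $\omega(h)=O(h^\beta)$ if and only if, for some constant $C$, almost surely for all large $n$,

$$\Delta_{n,k}(\gamma)\le C\big\{\sqrt{L_n/k}+(k/n)^\beta\big\},\qquad CL_n\le k\le n/C .$$

The converse statements rest on the ratio of the geometric to the harmonic mean of the $V_i$. By (2), this ratio is determined by the shape. To first order it does not change when the threshold observation is added to the sample. It is also strictly monotone in the fitted location. A constant shape therefore forces a constant location, after which the first equation in (2) is linear. Section 2 treats data dependent thresholds and kernel estimators, and Section 3 contains the proofs.

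## 2 Data dependent thresholds and kernel estimators of the tail index

Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer et al. (2025) select $k$ from the stability of the Hill plot, assuming a regularly varying tail. Theorem 3 gives a guarantee for the likelihood plot which assumes nothing about $F$.

**Corollary.** *Let $I$ and $M$ be as in Theorem 3. There are $\epsilon_0,C>0$ such that, for every $F$, the following holds a.s. for all large $n$. Let $k\le n/4$, $\gamma\in I$ and $\sqrt{L_n/k}\le\epsilon\le\epsilon_0$. If there are roots $(g_j,\sigma_j)$ with $|g_j-\gamma|\le\epsilon$ at all levels $k/(6M)\le j\le k$, then*

$$\sup_{1/M\le u\le1/2}\big|Q(uk/n)-x_{k+1}-\sigma_k\Lambda_{g_k}(\log1/u)\big|\le C\epsilon\sigma_k .$$

Here $k$, $\gamma$ and $\epsilon$ may all be chosen after seeing the data. The conclusion concerns quantiles within the range of the sample.

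Now let $F(0)=0$, and let $K:[0,\infty)\to[0,\infty)$ satisfy

(K) $K$ is continuous, has compact support, and $\int K=1$.

The kernel estimator of Csörgő et al. (1985) is

$$\hat\tau_{n,h}:=\frac{\sum_{j<n}\frac j{nh}K\big(\frac j{nh}\big)(\log x_j-\log x_{j+1})}{\frac1{nh}\sum_{j<n}K\big(\frac j{nh}\big)} .$$

Put $\hat K(s):=\int_0^\infty u^{is}K(u)\,du$ for real $s$.

**Theorem 5.** *Assume (K) and let $\tau>0$.*

(i) *If $\hat K$ has no zero, and $\hat\tau_{n,k_n/n}\to\tau$ in probability for some sequence satisfying (H.i), then (F.$\tau$) holds.*

(ii) *If $\hat K$ has a zero, there is an $F$ violating (F.$\tau$) such that $\sup_{a_n\le nh\le b_n}|\hat\tau_{n,h}-\tau|\to0$ a.s. for all sequences satisfying (H.ii).*

For $K(u)=(1+1/\beta)(1-u^\beta)_+$, $\beta>0$, we have $\hat K(s)=(1+\beta)/\{(1+is)(1+\beta+is)\}$, so the converse holds. For the non–increasing Lipschitz kernel $K(u)=(\min(e,1/u)-1)_+$ we have $\hat K(2\pi)=0$, so it fails. Theorem 5 is an application of Wiener's Tauberian theorem. Similar non–vanishing conditions govern the inverse problems of Jacobsen et al. (2009).

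## 3 Proofs

The letters $c,C$ denote positive constants which may change from line to line. We take $Y_i=Q(U_i)$ with $U_i$ i.i.d. uniform on $(0,1)$, so that $x_i=Q(U_{i:n})$. Generic uniform and standard exponential variables are denoted by $U$ and $E$.

For a non–degenerate random variable $y$ and a number $r$ with $y+r>0$, define

$$G(r):=\mathbb E\log(y+r),\qquad N(r):=\mathbb E\frac1{y+r},\qquad D(r):=G(r)+\log N(r).$$

Put $w:=1/\{(y+r)N(r)\}$ and $\nu(r):=\operatorname{Var}w$. Then $\mathbb Ew=1$, and where $y+r$ is bounded away from zero,

$$D=\mathbb E(w-1-\log w),\qquad G'=N,\qquad D'=-\nu N<0.\tag{3}$$

Finally, let $d(g):=g-\log(1+g)$, which is positive for $g\ne0$.

### 3.1 Proof of Theorem 3

Taking $\epsilon_0$ small makes $k$ large and gives every $g_j$ the sign of $\gamma$. Put $m:=\lceil k/M\rceil$ and

$$y_i:=1+g_m\frac{x_i-x_{m+1}}{\sigma_m},\qquad s_j:=\frac{\sigma_j/g_j}{\sigma_m/g_m},\qquad r_j:=s_j-y_{j+1}.$$

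The root at level $j$ has $V_i=(y_i+r_j)/s_j$, and $r_m=0$. Let $G_j,N_j,D_j,\nu_j$ refer to the empirical law of $y_1,\dots,y_j$. By (2),

$$D_j(r_j)=d(g_j),\qquad G_j(r_j)-\log s_j=g_j.\tag{4}$$

*Step 1. We have $\nu:=\nu_j(r_j)\ge c$ for $m\le j\le k$.*

Here $w_i=(1+g_j)/V_i$. If $\gamma<0$, then $w_i\ge1+g_j$, and (3) gives $d(g_j)\le C\nu$.

Let $\gamma>0$, suppose that $\nu$ is small, and put $l:=\lfloor j/2\rfloor$. The $w_i$ are non–decreasing, so $|w_{l+1}-1|\le\sqrt{2\nu}$. Hence

$$\frac1l\sum_{i\le l}\frac{y_{l+1}+r_j}{y_i+r_j}=\frac1l\sum_{i\le l}\frac{w_i}{w_{l+1}}=1+O(\sqrt\nu)>\frac1{1+g_l}.$$

The left side is non–decreasing in $r_j$, and equals $1/(1+g_l)$ when $r_j$ is replaced by $r_l$. Thus $r_l<r_j$. As $w_i\ge1/2$ for $i>l$, we have $\sum_{l<i\le j}|\log w_i|\le Cj\sqrt\nu$. Therefore

$$d(g_l)\ge D_l(r_j)=-\frac1l\sum_{i\le l}\log w_i+\log\Big(\frac1l\sum_{i\le l}w_i\Big)\ge2d(g_j)-C\sqrt\nu .$$

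Since $d(g_l)\le\frac32d(g_j)$, this proves $\nu\ge c$.

*Step 2. If $y_1,\dots,y_j>0$ and $\kappa:=|D_j(0)-d(g_j)|$ is small enough, then $y_{j+1}>0$ and*

$$|G_j(0)-G_j(r_j)|+|\log(y_{j+1}/s_j)|\le C\kappa.\tag{5}$$

Move $r$ from $r_j$ towards $0$ for as long as $|G_j(r)-G_j(r_j)|\le1$ and $|r-r_j|\le s_j/2$. On this stretch $|D_j(r)-d(g_j)|\le\kappa$ by monotonicity. By (4), $s_jN_j=\exp(D_j-G_j+\log s_j)$ then lies between two positive constants.

We also have $\nu_j(r)\ge c$ there. If $\gamma<0$, then $y_i+r\le\frac32s_j$, so $w_i\ge c$ and $\nu_j\ge cD_j$. If $\gamma>0$, then $(y_i+r)/(y_i+r_j)\in[\frac12,\frac32]$. Each difference $w_i-w_{i'}$ thus changes by a bounded factor, and Step 1 applies.

Now (3) gives $1/s_j\le CG_j'$ and $G_j'\le C|D_j'|$. For small $\kappa$, neither restriction is reached before $r=0$, and (5) follows.

*Step 3.* Put $\kappa_j:=|D_j(0)-d(\gamma)|+\epsilon$ and $H_j:=G_j(0)-\log y_{j+1}$. We have $y_1,\dots,y_m>0$ and $\kappa_m\le C\epsilon$. As long as $\kappa_j$ is small, Step 2 gives $y_{j+1}>0$ and

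$$H_j=\gamma+O(\kappa_j),\qquad\frac1{y_{j+1}N_j(0)}=e^{H_j-D_j(0)}=1+\gamma+O(\kappa_j).$$

Adding the point $y_{j+1}$ yields $G_{j+1}(0)-G_j(0)=-H_j/(j+1)$ and

$$D_{j+1}(0)-D_j(0)=-\frac{H_j}{j+1}+\log\Big(1+\frac{\gamma+O(\kappa_j)}{j+1}\Big)=O\Big(\frac{\kappa_j}j\Big),$$

because $1/j\le M\epsilon$. So $\kappa_{j+1}\le(1+C/j)\kappa_j$, and by induction $\kappa_j\le C\epsilon$ for $m\le j\le k$. It follows that

$$\log\frac{y_{j+1}}{y_{k+1}}=G_j(0)-G_k(0)-H_j+H_k=\gamma\log\frac kj+O(\epsilon),$$

and that $s_j=y_{j+1}(1+O(\epsilon))$. It remains to note that $(x_{j+1}-x_{k+1})/\sigma_k=(y_{j+1}-y_{k+1})/(g_ks_k)$ and $\sigma_j/\sigma_k=g_js_j/(g_ks_k)$. ∎

### 3.2 Proof that (b) implies (a) in Theorem 1

Write $k=k_n$. The variables $\log(U_{k+1:n}/U_{i:n})$, $i\le k$, are distributed as an ordered exponential sample, and $nU_{k+1:n}/k\to1$ in probability. We can therefore fix one outcome for each large $n$ so that the following holds.

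- The numbers $h_n:=U_{k+1:n}$ satisfy $h_n\to0$ and $h_{n+1}/h_n\to1$.
- The empirical law $P_n$ of $U_{i:n}/h_n$, $i\le k$, tends to the uniform law, and $\log u$ is uniformly integrable under $(P_n)$.
- There are roots $(g_n,\sigma_n)$ at level $k_n$ with $g_n\to\gamma$.

From now on nothing is random. Put $s_n:=\sigma_n/|g_n|$ and $V_n(u):=1+g_n\{Q(h_nu)-Q(h_n)\}/\sigma_n$. Then

$$\int\log V_n\,dP_n=g_n,\qquad\int V_n^{-1}dP_n=\frac1{1+g_n}.\tag{6}$$

For fixed $u$, monotonicity gives $V_n(u)>0$ eventually and $\limsup_n|\log V_n(u)|\le|\gamma|/u$. By Helly's theorem, every subsequence has a further subsequence converging at continuity points to a monotone function $V:(0,1)\to(0,\infty)$. We call such a $V$ a *limit*.

*Step 1. Every limit satisfies*

$$\int_0^1\log V=\gamma,\qquad\int_0^1\frac1V\le\frac1{1+\gamma},\tag{7}$$

*with equality unless $\gamma<0$ and $V(0+)=0$.*

If $\gamma>0$, then $1/V_n\le1$, so the second equation in (6) passes to the limit. If $\gamma<0$, then $\log^2V_n\le C/V_n$ on the support of $P_n$, so the first one does, and Fatou's lemma gives the inequality. In both cases this uniform integrability shows that there are $u_0\in(0,1/2)$ and $c>0$ with

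$$Q(u_0h_n)-Q(h_n)\ge cs_n\quad\text{for all large }n.\tag{8}$$

Let $\gamma>0$. For large $n$ choose $n'$ with $h_n/4\le h_{n'}\le h_n/2$. By (8), both $cs_{n'}$ and $Q(h_{n'})-Q(h_n)$ are at most $Q(u_0h_n/4)-Q(h_n)\le Cs_n$. Iteration gives $V_n(u)\le Cu^{-C}$ for all $u\le1$ and large $n$. Hence $\log V_n$ is uniformly integrable, and (7) holds with equality.

Let $\gamma<0$. Choose $n=n_0,n_1,\dots$ with $u_0/2\le h_{n_{l+1}}/h_{n_l}\le u_0$. Fix an integer $p\ge2/c$ and put $u_1:=(u_0/2)^{p+1}$. Since $V_n(u_1)>0$ for large $n$, (8) gives $c\sum_{l=1}^ps_{n_l}\le s_n$. So there is an $n'$ with

$$u_1h_n\le h_{n'}\le u_0h_n,\qquad s_{n'}\le s_n/2,\qquad Q(h_{n'})-Q(h_n)\le s_n .$$

Iteration gives $Q(0+)-Q(u_1^lh_n)\le2^{1-l}s_n$ for all $l$ and large $n$. Thus $V_n(0+)\to V(0+)$ along the subsequence. If $V(0+)>0$, then $1/V_n$ is bounded and equality holds in (7).

Since $d(\gamma)\ne0$, it follows from Step 1 that no limit is constant.

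*Step 2. The equations hold at almost every level.*

Fix a limit $V$. Let $(0,v_0)$, with $0\le v_0<1$, be the largest initial interval on which it is constant. Let $v\in(v_0,1)$ be a continuity point. Along the subsequence defining $V$, choose $n'$ with $v_n:=h_{n'}/h_n\to v$, and pass to a further subsequence on which $V_{n'}$ has a limit $\tilde V$. We have

$$V_n(uv_n)-V_n(v_n)=\frac{s_{n'}}{s_n}\{V_{n'}(u)-1\}.$$

So $s_{n'}/s_n$ converges to some $s(v)\in(0,\infty)$, and

$$\tilde V(u)=\frac{V(uv)+r_v}{V(v)+r_v}\quad\text{a.e.},\qquad r_v:=s(v)-V(v).$$

All limits satisfy $c\le|\tilde V(u)-1|\le e^{|\gamma|/u}$ for $u<u_0$. Hence $s(v)$ is bounded above and away from zero on compact subsets of $(v_0,1)$.

Write $G(v,r),N(v,r),D(v,r)$ for the functions attached to $y=V(vU)$. Applying (7) to $\tilde V$ gives $D(v,r_v)\le d(\gamma)$. Unless $\gamma<0$ and $r_v=-V(0+)$, it gives

$$D(v,r_v)=d(\gamma),\qquad\frac{\partial D}{\partial v}(v,r_v)=0.\tag{9}$$

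Indeed,

$$v\frac{\partial D}{\partial v}=\log(V(v)+r)-G+\frac1{(V(v)+r)N}-1,$$

which equals $-\gamma+(1+\gamma)-1$ at $r=r_v$.

*Step 3. The number $r_v$ does not depend on $v$.*

Consider a compact interval in $(v_0,1)$ whose continuity points $v$ all satisfy $V+r_v\ge c$ on $(0,v)$. Then (9) holds at these points. For two of them, $v<v'$, the derivative $\partial D(v,r)/\partial r$ is bounded away from zero between $r_v$ and $r_{v'}$, by (3). Hence

$$|r_v-r_{v'}|\le C|D(v,r_{v'})-D(v,r_v)|=C|D(v,r_{v'})-D(v',r_{v'})| .$$

The right side is at most $C(v'-v)$, and by (9) it is $o(v'-v)$ as $v\uparrow v'$. So $r_v$ extends to a Lipschitz function with derivative zero a.e., and is constant on the interval.

For $\gamma>0$ this applies to every compact interval, because $V+r_v\ge s(v)$ on $(0,v)$.

For $\gamma<0$, either $r_v\equiv-V(0+)$, or $r_v$ takes a value $r^*>-V(0+)$. In the second case fix $r'\in(-V(0+),r^*)$, and consider the non–empty, relatively closed set $Z:=\{v\in(v_0,1):D(v,r^*)=d(\gamma)\}$. Near a point of $Z$ we have $D(v,r')>d(\gamma)\ge D(v,r_v)$, so $r_v>r'$. Thus $r_v$ is constant there, and by (9) and strict monotonicity the constant is $r^*$. So $Z$ is also open, and $r_v\equiv r^*$.

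*Step 4.* Call the constant $r$. The first equation in (7), applied to $\tilde V$, reads

$$\frac1v\int_0^v\log(V+r)=\gamma+\log(V(v)+r)\quad\text{for a.e. }v\in(v_0,1).$$

The left side thus has derivative $-\gamma/v$, so $V(v)+r=c_1v^{-\gamma}$ on $(v_0,1)$ for some $c_1>0$.

Suppose $v_0>0$. Then $V+r$ is a positive constant on $(0,v_0)$, since its logarithm is integrable. So (9) applies, whereas $D(v,r)\to0$ as $v\downarrow v_0$. This contradiction shows that $v_0=0$.

Direct computation now gives $D(1,r)=d(\gamma)$. By Step 1, either $D(1,0)=d(\gamma)$, or $\gamma<0$ and $0=V(0+)=-r$. In both cases $r=0$, and then $c_1=1$ by (7). Hence $V_n(u)\to u^{-\gamma}$, locally uniformly on $(0,1]$. As $h_{n+1}/h_n\to1$, this is (F.$\gamma$). ∎

### 3.3 Proof of Theorem 4 and of the Corollary

Let $S_n(u):=\#\{i\le n:U_i\le u\}$. At level $k$ put

$$h:=U_{k+1:n},\qquad t_i:=\log(h/U_{i:n}),\qquad\eta:=L_n/k,\qquad T:=\log(1/\eta).$$

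Averages over $i\le k$ are written $\langle\cdot\rangle$.

**Lemma 1.** *There are absolute constants such that a.s., for all large $n$,*

$$|S_n(u)-nu|\le C\big(\sqrt{nuL_n}+L_n\big)\ \ (u\le\tfrac12),\qquad\sum_{i\le n}\log_+\frac{2L_n}{nU_i}\le CL_n.\tag{10}$$

*Moreover, for all $k\le n/4$ with $\eta\le c$, we have $|nh/k-1|\le C\sqrt\eta$ and*

$$|\langle 1\{t_i>t\}\rangle-e^{-t}|\le C\sqrt\eta\,e^{-t/2}\ \ (0\le t\le T),\qquad\langle(t_i-T)_+\rangle\le C\eta.\tag{11}$$

*Proof.* By Csáki (1977), the upper limit of $\sup_{L_n/n\le u\le1/2}|S_n(u)-nu|/\sqrt{nuL_n}$ is a.s. a finite constant. This and monotonicity give the first bound in (10).

For $2^{l-1}<n\le2^l$, the sum in (10) is at most $\sum_{i\le2^l}\log_+(p/U_i)$, where $p=4L_{2^l}/2^l$. Since $\mathbb E\exp\{\frac12\log_+(p/U)\}=1+p$, this exceeds $12L_{2^l}$ with probability $O(l^{-2})$. The Borel–Cantelli lemma gives the second bound. The remaining claims follow on taking $u=h$ and $u=he^{-t}$, and noting that $h\eta\le2L_n/n$. ∎

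**Lemma 2.** *Let $\gamma>-1$ and $\omega(h)<\delta$, with $\delta$ small. For a constant $C$ depending only on $\gamma$, put $\xi:=C\delta$, $g_\pm:=\gamma\pm\xi$ and $\zeta_\pm(t):=\{t\pm\xi(1+t)\}_+$. Then there is $\sigma>0$ such that*

$$\Lambda_{g_-}(\zeta_-(t))\le z(t):=\frac{Q(he^{-t})-Q(h)}\sigma\le\Lambda_{g_+}(\zeta_+(t)),\qquad t\ge0.$$

*Proof.* Choose scales $\sigma^{(l)}$ showing that $\omega_0(2^{-l}h)<\delta$, and put $\sigma:=\sigma^{(0)}$. Computing $Q(2^{-l-2}h)-Q(2^{-l-1}h)$ in two ways gives $\sigma^{(l+1)}/\sigma^{(l)}=2^\gamma e^{O(\delta)}$.

For $t\ge\log2$, cut $[0,t]$ at multiples of $\log2$ into intervals with lengths in $[\log2,\log4]$, and add the increments of $z$. For smaller $t$, use $z(t)=\Lambda_\gamma(t)+O(\delta)$. We obtain

$$e^{-C'\delta}\Lambda_{\gamma-C'\delta}(t)-C'\delta\le z(t)\le e^{C'\delta}\Lambda_{\gamma+C'\delta}(t)+C'\delta .$$

On the other hand,

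$$\Lambda_{g_\pm}(t\pm\xi(1+t))=\Lambda_{g_\pm}(\pm\xi)+(1\pm\xi)e^{\pm\xi g_\pm}\Lambda_{g_\pm(1\pm\xi)}(t).$$

Up to $O(\xi^2)$, the constant term is $\pm\xi$, the factor is $1\pm(1+\gamma)\xi$, and the last index is $\gamma\pm(1+\gamma)\xi$. Since $1+\gamma>0$ and $z\ge0$, the claim follows for large $C$. ∎

*Proof of Theorem 4 (i).* By Lemma 1, $\omega(h)<\delta$. Normalize the excesses as $z_i:=z(t_i)$. Following Grimshaw (1993), we use the ratio $\theta$ of shape to scale as a parameter. It is *feasible* if $\theta>-1/z_1$. Put

$$A(\theta):=\Big\langle\int_0^{z_i}\frac{dx}{1+\theta x}\Big\rangle,\qquad B(\theta):=-A'(\theta)=\Big\langle\int_0^{z_i}\frac{x\,dx}{(1+\theta x)^2}\Big\rangle .$$

The functions $A,B,A''$ are positive and decreasing, and $B$ maps the feasible set onto $(0,\infty)$. For fixed $\theta$, the best scale is $A$ and the corresponding shape is $\theta A$. The profile log–likelihood per observation is $-\log A-1-\theta A$. Its derivative is $\Xi/A$, where

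$$\Xi:=B(1+\theta A)-A^2.\tag{12}$$

*Step 1. Moments.* Let

$$\psi_g(s):=\int_0^s\Lambda_{-g}=\int_0^{\Lambda_g(s)}\frac{x\,dx}{(1+gx)^2},\qquad s_i^\pm:=\zeta_\pm(t_i\wedge T).$$

Note that $\mathbb E\psi_\gamma(E)=1/(1+\gamma)$. We claim that

$$\langle s_i^\pm\rangle=1+O(\delta),\qquad\langle\psi_{g_\pm}(s_i^\pm)\rangle=\frac1{1+\gamma}+O(\delta).\tag{13}$$

Each of the functions $f=\zeta_\pm$ and $f=\psi_{g_\pm}\circ\zeta_\pm$ satisfies $0\le f'(t)\le Ce^{\lambda t}$. Here we can take $\lambda<1/2$ if $\gamma>-1/2$, and $\lambda=1-\alpha>1/2$ otherwise. Integration by parts and (11) give

$$|\langle f(t_i\wedge T)\rangle-\mathbb Ef(E)|\le C\sqrt\eta\int_0^Te^{(\lambda-1/2)t}dt+C\eta^{1-\lambda}\le C\eta^\alpha .$$

As $\mathbb Ef(E)$ is Lipschitz in $\xi$ near $0$, (13) follows.

*Step 2. An approximate root.* By Lemma 2, $\theta_+:=g_++\delta$ is feasible. Substitute $x=\Lambda_{g_+}(s)$. The integrand of $A(\theta_+)$ becomes at most $1$, and that of $B(\theta_+)$ becomes

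$$\frac{x(1+g_+x)}{(1+g_+x+\delta x)^2}\le\min\{\Lambda_{-g_+}(s),1/\delta\}.$$

Use the first of these two bounds for $s\le s_i^+$ and the second beyond. Since $\eta\le\delta^2$, (11) and (13) give

$$A(\theta_+)\le1+C\delta,\qquad B(\theta_+)\le\frac1{1+\gamma}+C\delta .$$

Next, $z_i\ge\Lambda_{g_-}(s_i^-)$. By convexity in $\theta$,

$$A(\theta_+)\ge\langle s_i^--(\theta_+-g_-)\psi_{g_-}(s_i^-)\rangle\ge1-C\delta .$$

If $g_-$ is feasible, then $B(g_-)\ge1/(1+\gamma)-C\delta$. Otherwise $B$ tends to infinity at a point of $[g_-,\theta_+)$. In either case some feasible $\theta_0\in[g_-,\theta_+]$ has $B(\theta_0)=1/(1+\gamma)+O(\delta)$. As $B$ is bounded on $[\theta_0,\theta_+]$, also $A(\theta_0)=1+O(\delta)$. Hence $\Xi(\theta_0)=O(\delta)$.

*Step 3. An exact root.* Put $\beta_*:=(3+2\gamma)/(1+\gamma)^3$. As $\delta\to0$, the empirical law of the $z_i$ tends to the law of $\Lambda_\gamma(E)$. For that law,

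$$A''(\gamma)=2\int_0^\infty\Lambda_{-\gamma}^2(t)e^{-t}dt .$$

This equals $4/\{(1+\gamma)(1+2\gamma)\}>\beta_*$ if $\gamma>-1/2$, and is infinite otherwise. By Fatou's lemma and monotonicity, there is $c>0$ such that $A''(\theta)\ge\beta_*+c$ for all feasible $\theta\le\gamma+c$, once $\delta$ is small.

Now use $B$ as the variable, on the range $|B-B(\theta_0)|\le C_1\delta$. We have $d\theta/dB=-1/A''$ and $dA/dB=B/A''$. So $\theta-\gamma$ and $A-1$ are $O((1+C_1)\delta)$ there, and

$$\frac{d\Xi}{dB}=1+\theta A-\frac{B(3A-\theta B)}{A''}\ge(1+\gamma)\Big(1-\frac{\beta_*}{\beta_*+c}\Big)-O((1+C_1)\delta).$$

Choose $C_1$ large and then $\delta_0$ small. Within this range, $\Xi$ passes from positive to negative as $\theta$ increases. This gives a local maximum with shape $\gamma+O(\delta)$ and, in the original units, scale $\sigma(1+O(\delta))$. ∎

Part (i) shows that (a) implies (c). Taking $k_n=\lfloor\sqrt n\rfloor$ shows that (c) implies (b). This completes the proof of Theorem 1.

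*Proof of Theorem 4 (ii).* Here $h$ is the fixed number in the statement. Suppose the lower limit is less than a sufficiently small $\epsilon$. Along a subsequence, Theorem 3 then applies with $M=5$ and $k=\lceil nh(1+\epsilon)\rceil$.

By the Glivenko–Cantelli theorem, for large $n$ each $Q(hu)$, $1/4\le u\le1$, lies between two values $x_{j+1}$ with $k/5\le j\le k$ and $j/k=u+O(\epsilon)$. Thus

$$\frac{Q(hu)-x_{k+1}}{\sigma_k}=\Lambda_\gamma(\log1/u)+O(\epsilon).$$

Subtracting the case $u=1$ gives $\omega_0(h)\le C\epsilon$. Since always $\omega_0\le\Lambda_\gamma(\log4)$, the claim follows. ∎

*Proof of the Corollary.* By (10), $j:=S_n(uk/n)=uk(1+O(\epsilon))$. As $x_{j+1}\le Q(uk/n)\le x_j$, it suffices to apply Theorem 3 with $2M$ in place of $M$. ∎

### 3.4 Proof of Theorem 2

(i) Fix an outcome for which Lemma 1 holds, and any sequence $k=k(n)\in[a_n,b_n]$. It suffices to prove the claims along a further subsequence of any given subsequence. Put $s:=\log1/h$, which tends to infinity. The excesses, divided by $\mu(s)$, are $z_i=z(t_i)$, where

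$$z(t):=\int_0^t\frac{\mu(s+v)}{\mu(s)}\,dv .$$

This function is concave, with slope at most $1$, and at least $c$ on $[0,s]$. Hence $z_1\to\infty$, and we may assume that $z\to\chi$ locally uniformly, with $\chi$ concave and strictly increasing.

Put $H(\theta):=\langle\log(1+\theta z_i)\rangle$ and $R(\theta):=\langle(1+\theta z_i)^{-1}\rangle$. In the notation of (12), the shape is $H$, and $\theta^2\Xi=R(1+H)-1$.

Let $\theta>0$. By (11), $H\to\mathbb EW$ and $R\to\mathbb Ee^{-W}$ locally uniformly, where $W:=\log(1+\theta\chi(E))$. This is a strictly concave increasing function of $E$ vanishing at $0$. So it crosses $W':=(\mathbb EW)E$ once, from above, at a height $w^*$. By strict convexity of the exponential, almost surely

$$e^{-W}-e^{-W'}<e^{-W}(W'-W)\le e^{-w^*}(W'-W).$$

Hence $\mathbb Ee^{-W}<1/(1+\mathbb EW)$, and eventually $\Xi<0$ on any given compact subset of $(0,\infty)$. Also, $H(\theta_n)\to\infty$ if $\theta_n\to\infty$, and $H(\theta_n)\to0$ if $\theta_n\to0$ through non–negative values.

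Feasible negative $\theta_n$ tend to $0$, because $z_1\to\infty$. If $R(\theta_n)$ is bounded, then $\log(1+\theta_nz_i)$ is uniformly integrable, and so $H(\theta_n)\to0$. At a root with shape $g$ we have $R=1/(1+g)$. Thus all shapes of roots in a compact subset of $(-1,\infty)$ tend to $0$.

For existence, choose a feasible $\theta_n<0$ with $R(\theta_n)=2$. Then $H(\theta_n)\to0$, so eventually $\Xi(\theta_n)>0>\Xi(1)$. There is a local maximum in between. Its shape lies in $[H(\theta_n),H(1)]$, and hence tends to $0$.

For the step function $\mu$, take $\log1/h=4^l-1$. The normalized increments of $Q$ tend to $t-\frac12(t-1)_+$, which is not a multiple of any $\Lambda_g$. So $F$ is in no domain of attraction.

(ii) Assume (F.0) and take $k_n=\lfloor\sqrt n\rfloor$. The roots constructed in Section 3.3 have $g_j\to0$ and $\sigma_j\sim\varsigma(U_{j+1:n})$, uniformly in $j$. Since $\varsigma$ is slowly varying, the stated condition holds.

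Conversely, fix outcomes as in Section 3.2, and put $q_n(u):=\{Q(h_nu)-Q(h_n)\}/\sigma_{k_n}$. At a root $(g,\sigma)$ at level $j$, consider the residuals $e_i:=\Lambda_g^{-1}((x_i-x_{j+1})/\sigma)$. The equations $A=1$ and $\Xi=0$ say that the $e_i$ have mean $1$ and that the $\psi_g(e_i)$ have mean $1/(1+g)$.

The function $\psi_g$ is convex, vanishes at $0$, and satisfies $\psi_g(s)\to s^2/2$ as $g\to0$. So the residuals are uniformly integrable. Every Helly limit $q$ of $q_n$ is therefore finite and satisfies

$$\int_0^1q=1,\qquad\frac1v\int_0^vq=1+q(v)\quad\text{for a.e. }v\in(1/5,1).$$

This forces $q(v)=\log1/v$ on $(1/5,1)$. Since $h_{n+1}/h_n\to1$, we get $\omega(0+)=0$, which is (F.0). ∎

### 3.5 Proof of Theorem 5

Let $\rho$ be the Stieltjes measure of $t\mapsto\log Q(e^{-t})$. Put $J(u):=uK(u)$ and $f(t):=J(e^{-t})$. Then $f$ is continuous, vanishes near $-\infty$ and is $O(e^{-t})$. Its Fourier transform is $\hat K$. The denominator of $\hat\tau_{n,h}$ tends to $1$ as $h\to0$ and $nh\to\infty$. For small $h$, the numerator is a.s.

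$$\phi_{n,h}=\int J\Big(\frac{S_n(e^{-t})}{nh}\Big)\rho(dt).$$

(i) Put $h_n:=k_n/n$ and $s_n:=\log1/h_n$. We have $S_n(h_nu)/k_n\to u$ in probability, uniformly for bounded $u$. As $J\ge c$ on some interval, there is a fixed open interval $I_0$ such that $\phi_{n,h_n}\ge c\rho(s_n+I_0)$ with probability tending to one. These masses are therefore bounded. Since $s_{n+1}-s_n\to0$, we get $\sup_{t\ge1}\rho[t,t+1]<\infty$.

Also, $\mathbb EJ(S_n(h_nu)/k_n)\le Cu$, so small $u$ contribute uniformly little. Hence

$$\phi_{n,h_n}-\int f(t-s_n)\,\rho(dt)\to0\quad\text{in probability}.$$

By uniform continuity, $\int f(t-s)\rho(dt)\to\tau$ as $s\to\infty$.

Any vague limit $\rho_\infty$ of the translates of $\rho$ thus satisfies $\int f(t-s)\rho_\infty(dt)=\tau$ for all $s$. For continuous $\varphi$ with compact support, the bounded function $\varphi*\rho_\infty-\tau\int\varphi$ then annihilates every translate of $f$. Wiener's theorem states that the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1(\mathbb R)$; see Bingham et al. (1987). So $\rho_\infty$ is $\tau$ times Lebesgue measure. This means that $Q(hu)/Q(h)\to u^{-\tau}$, which gives (F.$\tau$).

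(ii) Let $\hat K(s_0)=0$, so that $s_0\ne0$. Take

$$\log Q(e^{-t}):=\tau\Big(t+\frac{\sin s_0t}{s_0}\Big).$$

Then $Q$ is monotone but not regularly varying, so (F.$\tau$) fails. Nevertheless $\int f(t-s)\rho(dt)=\tau$ for all large $s$.

By (10), almost surely $S_n(hu)/(nh)\to u$ uniformly for bounded $u$ and $a_n\le nh\le b_n$. Moreover, for $\epsilon\le1$,

$$\int_0^\epsilon\frac{S_n(hu)}{nh}\,\frac{du}u\le C\Big(\epsilon+\frac{L_n}{nh}\Big).$$

As $\rho$ has a bounded density and $J(u)\le Cu$, it follows that $\phi_{n,h}\to\tau$ a.s., uniformly on this range. ∎

## References

Balkema, A.A. and de Haan, L. (1974) : Residual life time at great age. *Ann. Probab. 2,* 792–804.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987) : *Regular Variation.* Cambridge University Press.

Boucheron, S. and Thomas, M. (2015) : Tail index estimation, concentration and adaptivity. *Electron. J. Stat. 9,* 2751–2792.

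Coles, S. (2001) : *An Introduction to Statistical Modeling of Extreme Values.* Springer, London.

Csáki, E. (1977) : The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrsch. Verw. Gebiete 38,* 147–167.

Csörgő, S., Deheuvels, P. and Mason, D.M. (1985) : Kernel estimates of the tail index of a distribution. *Ann. Stat. 13,* 1050–1077.

Davison, A.C. and Smith, R.L. (1990) : Models for exceedances over high thresholds. *J. Roy. Stat. Soc. B 52,* 393–442.

de Haan, L. and Ferreira, A. (2006) : *Extreme Value Theory: An Introduction.* Springer, New York.

Dony, J. (n.d.) : Uniform in bandwidth consistency of kernel regression estimators at a fixed point. Note, Vrije Universiteit Brussel.

Dony, J. and Mason, D.M. (2010) : Uniform in bandwidth consistency of kernel estimators of the tail index. *Extremes 13,* 353–371.

Drees, H., Ferreira, A. and de Haan, L. (2004) : On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab. 14,* 1179–1201.

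Drees, H. and Kaufmann, E. (1998) : Selecting the optimal sample fraction in univariate extreme value estimation. *Stoch. Proc. Appl. 75,* 149–172.

Grimshaw, S.D. (1993) : Computing maximum likelihood estimates for the generalized Pareto distribution. *Technometrics 35,* 185–191.

Hill, B.M. (1975) : A simple general approach to inference about the tail of a distribution. *Ann. Stat. 3,* 1163–1174.

Jacobsen, M., Mikosch, T., Rosiński, J. and Samorodnitsky, G. (2009) : Inverse problems for regular variation of linear filters, a cancellation property for σ–finite measures and identification of stable laws. *Ann. Appl. Probab. 19,* 210–242.

Lederer, J., Sabourin, A. and Taheri, M. (2025) : Adaptive tail index estimation: minimal assumptions and non–asymptotic guarantees. arXiv:2505.22371.

Mason, D.M. (1982) : Laws of large numbers for sums of extreme values. *Ann. Probab. 10,* 754–764.

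Segers, J. (2002) : Abelian and Tauberian theorems on the bias of the Hill estimator. *Scand. J. Stat. 29,* 461–483.

Smith, R.L. (1987) : Estimating tails of probability distributions. *Ann. Stat. 15,* 1174–1207.

Zhou, C. (2009) : Existence and consistency of the maximum likelihood estimator for the extreme value index. *J. Multivariate Anal. 100,* 794–815.
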